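\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\En{{\mathcal E}}
\def\CM{{\mathrm{CM}}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\capa}{cap}
\newcommand\cro[1]{\left\langle #1 \right\rangle}

\begin{document}

\begin{frontmatter}
\title{The Error of the Configuration Model Estimate of Spatial Reuse\\ in Poisson Networks with Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bermolen, Jonckheere, Larroca and Moyal estimate the spatial reuse of RTS/CTS scheduling by replacing the interference graph with a configuration model. Their simulations suggest that this is accurate for spatial networks with enough fading, and they ask for error bounds and comparison results. We address both questions for their ideal handshake on planar Poisson networks with independently fading links. For log-normal fading with parameter $\sigma$ and path-loss exponent $\alpha$, we prove that the relative error in a large network, maximized over all node densities, has the exact order $\erfc(\sigma/\alpha)$. The upper bound comes from a non-asymptotic inequality. The lower bound comes from solving the dense limit. Let $g$ be the connection probability, and assume that $\varphi=-\log(1-g)$ is integrable and convex in the logarithm of the distance, as it is for power-law path loss with log-normal, Rayleigh or Nakagami fading. Then, as the node density $\lambda$ grows, the number of transmissions in a convex region is asymptotic to $\frac12\log\lambda$ times the $\varphi$-capacity of the region, and the active nodes follow its equilibrium measure. Under the same assumption the configuration model underestimates the reuse of large sparse networks and overestimates that of large dense ones, by the limiting factor $\zeta(1+2/\alpha)$ in the Rayleigh case.
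\end{abstract}
\end{frontmatter}

\section{Introduction}

The throughput of a decentralized wireless network depends on how many links its access protocol activates at once. Under the RTS/CTS handshake, a node whose back-off timer expires sends a Ready To Send frame to a neighbor, which answers with a Clear To Send frame. Every node that hears one of the two frames stays silent for the rest of the slot. The mean number of completed handshakes per node is the \emph{spatial reuse}. It is hard to compute, because each decision depends on a chain of earlier decisions taken nearby.

Bermolen, Jonckheere, Larroca and Moyal \cite{bjlm} proposed to discard the positions of the nodes, keep only the degree distribution, and run the protocol on a configuration model. For a Poisson network with mean degree $\nu$ their estimate is
\begin{equation}\label{eq:cm}
\theta_{\CM}(\nu)=\frac{\Psi(\nu)}{\nu},\qquad \Psi(\nu)=\int_0^\nu\frac{1-e^{-z}}{1+2z-ze^{-z}}\,dz .
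\end{equation}
In simulations with a small mean degree, they found that a moderate amount of log-normal fading makes the estimate very accurate. They left error bounds and comparison results for spatial models as open questions.

Earlier work related to these questions follows three lines.
\begin{itemize}
\item Stochastic geometry has mostly studied the protocol without receivers, known as the parking, random sequential adsorption or Mat\'ern III process. Laws of large numbers hold for hard spheres \cite{py}, with constants that are not explicit in the plane. Nguyen and Baccelli \cite{nb} allow fading, and obtain a differential equation, series and bounds for the generating functional. Baule \cite{baule} solves a soft-core model on the line. Applications often use the Mat\'ern II process instead \cite{bb}, whose density of transmitters stays bounded as nodes are added.
\item On configuration models the parking process is solved in \cite{bjm,bjl}. The solution is stable under local convergence of graphs \cite{kmms}. This is a natural way to treat strong fading at a \emph{fixed} mean degree. For a fixed fading law, however, the spatial graph has many short cycles through each node once the density is large, so it is not locally close to a tree.
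\item Dhara, van Leeuwaarden and Mukherjee \cite{dlm} correct the mean-field estimate for networks without fading by adding clustering to the random graph. Their agreement with the spatial model is numerical. Strong shadowing is also known to erase geometry in another sense: the signal strengths seen by one user become Poisson \cite{bkk}.
\end{itemize}
To our knowledge, no bound on the relative error of \eqref{eq:cm} that is uniform in the density was known, nor the asymptotic reuse of a dense planar network with fading.

Our contributions are the following. They concern Poisson nodes, independently fading links, and the ideal handshake of \cite{bjlm}, in which a sender finds an available receiver whenever it has one. Let $g(r)$ be the probability that two nodes at distance $r$ are neighbors, let $\varphi=-\log(1-g)$, and let $\theta(\lambda)$ be the spatial reuse of a large network of density $\lambda$.

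In Sec.~\ref{sec:bounds} we prove a non-asymptotic error bound, valid at every density as soon as $\varphi$ is integrable (Theorem~\ref{thm:bound}). In Sec.~\ref{sec:dense} we solve the dense limit when $\varphi$ is moreover convex in $\log r$ (Theorem~\ref{thm:dense}). In a fixed convex region the number of transmissions is governed by a potential-theoretic capacity. In a large network the ratio $\theta/\theta_{\CM}$ tends to $\int g/\int\varphi<1$. In Sec.~\ref{sec:examples} we combine the two results. For log-normal fading with parameter $\sigma$ and path loss $r^{-\alpha}$ we obtain, with an absolute constant $C$,
\[
\frac13\erfc\Big(\frac\sigma\alpha\Big)\le\sup_{\lambda>0}\left|\frac{\theta(\lambda)}{\theta_{\CM}(\nu)}-1\right|\le C\erfc\Big(\frac\sigma\alpha\Big)
\]
(Theorem~\ref{thm:lognormal}). So the effect observed in \cite{bjlm} holds at all densities simultaneously, with a Gaussian rate in $\sigma$ that cannot be improved. The same section shows that the error changes sign as the density grows, and that under Rayleigh fading with $\alpha\ge2$ a positive fraction of the active nodes of a dense network accumulates at its border.

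\section{Context and assumptions}\label{sec:model}

Let $\Lambda\subset\R^2$ be a compact convex set with nonempty interior and area $|\Lambda|$. The nodes form a Poisson process of intensity $\lambda$ on $\Lambda$. Nodes at $x$ and $y$ are neighbors with probability $g(x-y)$, independently over unordered pairs. The function $g$ is radial and nonincreasing in the distance, and we write $g(r)$ for its value at distance $r$. We put
\[
\varphi=-\log(1-g),\qquad a=\int_{\R^2}g,\qquad b=\int_{\R^2}\varphi,\qquad \nu=a\lambda ,
\]
and we always assume $0<a<\infty$. Then $a<b\le\infty$. The main example is a path loss $r^{-\alpha}$ with a fading variable $X$. After absorbing the power and the sensitivity threshold in the unit of length,
\begin{equation}\label{eq:fading}
g(r)=P(X>r^\alpha).
\end{equation}

Each node carries an independent exponential timer of mean one, and all nodes start \emph{unexplored}. We consider two algorithms.
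\begin{itemize}
\item \emph{Parking process.} When the timer of an unexplored node expires, the node becomes \emph{active} and its unexplored neighbors become \emph{blocked}.
\item \emph{Sender-receiver algorithm} \cite[Sec.~3.1]{bjlm}. When the timer of an unexplored node expires, the node becomes active. If it has no unexplored neighbor, the attempt fails. Otherwise it picks one uniformly as its receiver. The receiver becomes active, and all other unexplored neighbors of the two nodes become blocked.
\end{itemize}
Let $N$ be the final number of active nodes and $M$ the number of completed handshakes. The jamming constant of the parking process and the spatial reuse of the sender-receiver algorithm are
\[
J_\Lambda(\lambda)=\frac{\E N}{\lambda|\Lambda|},\qquad \theta_\Lambda(\lambda)=\frac{\E M}{\lambda|\Lambda|}.
\]
For large networks we take $\Lambda_L=[0,L]^2$, and denote by $J(\lambda)$ and $\theta(\lambda)$ any limit points of these quantities as $L\to\infty$. All our statements hold whichever limit points are chosen.

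Degrees in a large network are Poisson with mean $\nu$. The corresponding configuration model estimates are $J_{\CM}(\nu)=\log(1+\nu)/\nu$ (see \cite{bjm}) and \eqref{eq:cm}. The latter is the formula of \cite[Sec.~5.2]{bjlm}, with $\nu$ times the unexplored fraction as the variable of integration. Throughout we write
\[
f(z)=1-e^{-z},\qquad h(z)=f(z)/z,\qquad h(0)=1 .
\]
The function $h$ is decreasing, and $\Psi'(z)=f(z)/(1+z+zf(z))$. In particular $\Psi(z)/z^2$ is decreasing, $\Psi(z)\sim z^2/2$ at zero, and $\Psi(z)\sim\frac12\log z$ at infinity.

\section{Preliminaries}

\subsection{The intensity of unexplored nodes}

As in the configuration algorithm of \cite{bjlm}, we reveal the network only as the protocol runs. Let $\A_t$ be the set of active nodes at time $t$, let $N_t=|\A_t|$, and let $M_t$ count the handshakes up to time $t$. The filtration $(\F_t)$ records only the activation times, positions and roles of the active nodes. Define
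\[
U_t(x)=\sum_{y\in\A_t}\varphi(x-y),\qquad u_t=\lambda e^{-t-U_t}\mathbf 1_\Lambda,\qquad v_t=g*u_t,\qquad w_t=g^2*u_t .
\]
For the parking process, the next lemma is the pure birth description used in \cite{nb}.

\begin{lemma}\label{lem:cox}
Given $\F_t$, the unexplored nodes form a Poisson process of intensity $u_t$. In both algorithms, the timer of an unexplored node at $x$ expires at rate $u_t(x)\,dx$. In the sender-receiver algorithm, failed attempts at $x$ occur at rate $u_t(x)e^{-v_t(x)}dx$, and handshakes from $x$ to $y$ occur at rate
\[
u_t(x)\,h(v_t(x))\,g(x-y)\,u_t(y)\,dx\,dy .
\]
\end{lemma}

\begin{proof}
We use induction over the attempts. Suppose that, given the history up to an attempt at time $s$ (or at $s=0$), the positions and timers of the unexplored nodes form a Poisson process of intensity $\lambda e^{-t-U_s(x)}dx\,dt$ on $\Lambda\times(s,\infty)$, and that the edges between them have their original law. The first point of this process arrives at the stated rate. Given that it has not arrived by time $t$, or that it is $(x,t)$, the points with later timers are still Poisson, with spatial intensity $u=\lambda e^{-t-U_s}\mathbf 1_\Lambda$.

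Adjacency to $x$ splits these points into two independent Poisson processes, of intensities $g(x-\cdot)u$ and $(1-g(x-\cdot))u$. The first has mean size $v(x)=g*u(x)$. It is nonempty with probability $f(v(x))$, and then a uniformly chosen point $y$ of it has density $g(x-y)u(y)/v(x)$. All its points leave the unexplored set. If there is a receiver $y$, the second process is thinned independently by the factor $1-g(y-\cdot)$. No edge between surviving nodes has been examined, so the induction hypothesis is restored.
\end{proof}

For a random function $F$ on $\Lambda$, set
\[
\cro{F}=\frac1{|\Lambda|}\,\E\int_\Lambda F,\qquad m_t=\cro{u_t},\qquad \E_t\{F\}=\frac{\cro{u_tF}}{m_t}.
\]
Thus $\E_t$ is the average seen by a typical unexplored node. We have $0<m_t\le\lambda e^{-t}$ and $m_0=\lambda$. All rates are bounded, so $m_t$, $\E N_t$ and $\E M_t$ are Lipschitz in $t$. Identities involving their derivatives are meant for almost every $t$.

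The next lemma says that unexplored nodes cannot disappear too fast.

\begin{lemma}\label{lem:jensen}
Assume $b<\infty$. Let $p$ be a bounded probability density on $\Lambda$, let $P\ge\sup\varphi*p$, and put $S=\int p\log(|\Lambda|p)\ge0$ and $\bar u_t=|\Lambda|^{-1}\int u_t$. Then
\begin{equation}\label{eq:gibbs}
\log(\lambda/\bar u_t)\le t+PN_t+S .
\end{equation}
In particular,
\begin{equation}\label{eq:jensen}
\log(\lambda/m_t)\le t+b\,\E N_t/|\Lambda| .
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\log\bar u_t\ge\int p\log(u_t/(|\Lambda|p))=\log\lambda-t-\int pU_t-S$, and $\int pU_t\le PN_t$. For \eqref{eq:jensen}, take $p$ uniform and $P=b/|\Lambda|$, and use $\E\log\bar u_t\le\log m_t$.
\end{proof}

\subsection{Energies}

Bounds in the opposite direction will come from a quadratic form. For a radial kernel $\psi\ge0$, let
\[
I_\psi(\mu)=\iint\psi(x-y)\,\mu(dx)\mu(dy),\qquad \En_\psi(\Lambda)=\inf_\mu I_\psi(\mu),
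\]
where $\mu$ ranges over probability measures on $\Lambda$. We identify a density with the measure it defines. Put
\[
\kappa_\psi(\Lambda)=|\Lambda|\,\En_\psi(\Lambda),\qquad \kappa_\psi=\liminf_{L\to\infty}\kappa_\psi(\Lambda_L).
\]
By this definition and Jensen's inequality, every bounded random $F\ge0$ supported in $\Lambda$ satisfies
\begin{equation}\label{eq:copos}
\cro{F\cdot(\psi*F)}\ge\kappa_\psi(\Lambda)\cro{F}^2 .
\end{equation}
The kernel suited to the sender-receiver algorithm turns out to be
\[
k=g-\tfrac23g^2,\qquad\text{for which}\quad g/3\le k\le g .
\]

\begin{lemma}\label{lem:kappa}
(i) We have $0<\kappa_k(\Lambda)\le\kappa_g(\Lambda)\le a$, and $\kappa_k\ge r^2g(r)/6$ for all $r>0$.

(ii) If $0\le\psi_0\le\psi$ and $\psi_0$ is continuous, integrable and positive definite, then $\kappa_\psi\ge\int\psi_0$.
\end{lemma}

\begin{proof}
(i) The uniform measure gives $\kappa_g(\Lambda)\le a$. Tile the plane by squares of diameter $r$, hence of area $r^2/2$. If $n$ of them meet $\Lambda$, Cauchy--Schwarz gives $I_k(\mu)\ge g(r)/(3n)$.

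(ii) Let $\Lambda'=[-R,L+R]^2$. For a probability measure $\mu$ on $\Lambda_L$, Cauchy--Schwarz for the form defined by $\psi_0$ gives
\[
\Big(\int_{|x|\le R}\psi_0\Big)^2\le\Big(\int\psi_0*\mathbf 1_{\Lambda'}\,d\mu\Big)^2\le I_\psi(\mu)\,|\Lambda'|\int\psi_0 .
\]
Take the infimum over $\mu$, let $L\to\infty$, and then let $R\to\infty$.
\end{proof}

\section{Error bounds at every density}\label{sec:bounds}

\subsection{The parking process}

We begin with the algorithm without receivers, where the method takes a few lines. The identity for $m_t'$ used below is, up to a change of time, a case of the equation of \cite{nb} for the generating functional.

\begin{prop}\label{prop:parking}
If $b<\infty$ and $0<\kappa\le\kappa_g(\Lambda)$, then for all $\lambda>0$,
\[
J_{\CM}(b\lambda)\le J_\Lambda(\lambda)\le J_{\CM}(\kappa\lambda).
\]
\end{prop}

\begin{proof}
Let $\rho_t=\E N_t/|\Lambda|$, so that $\rho_t'=m_t$. By \eqref{eq:jensen}, $\rho_t'e^{b\rho_t}\ge\lambda e^{-t}$, and integration gives the lower bound. An activation at $x$ multiplies $u_t$ by $1-g(x-\cdot)$. Hence $-m_t'=m_t+\cro{u_tv_t}\ge m_t(1+\kappa m_t)$ by \eqref{eq:copos}, and $\rho_\infty=\int_0^\infty m_t\,dt\le\int_0^\lambda dm/(1+\kappa m)$.
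\end{proof}

\subsection{The sender-receiver algorithm}

Receivers bring two difficulties. The sender and the receiver have common neighbors, which are blocked only once. Also, the probability $f(v_t)$ of receiving a CTS is not linear in $v_t$, so the fluctuations of $v_t$ matter. We shall show that one quantity controls both effects, and that the same quantity speeds up the decay of $m_t$. Lemma~\ref{lem:jensen} then bounds its time integral.

Fix $0<\kappa\le\kappa_k(\Lambda)$ and define
\[
z_t=\kappa m_t,\qquad D_t=\E_t\{v_t\}-z_t,\qquad q_t=\E_t\{f(v_t)\}.
\]
By Lemma~\ref{lem:cox},
\begin{equation}\label{eq:counts}
\frac{d}{dt}\frac{\E M_t}{|\Lambda|}=m_tq_t,\qquad \frac d{dt}\frac{\E N_t}{|\Lambda|}=m_t(1+q_t).
\end{equation}
We often drop the index $t$. The second inequality below is a continuous form of the link between the Caro--Wei bound and the Motzkin--Straus quadratic program for independent sets \cite{ms}.

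\begin{lemma}\label{lem:moments}
At all times,
\[
\E_t\{w\}\le\tfrac32D,\qquad \E_t\{z/v\}\le1,\qquad \E_t\{(v-z)^2/v\}\le D,
\]
and
\begin{equation}\label{eq:q}
z\,|q-f(z)|\le\min(z,1/e)\,D .
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{eq:copos} to $k$ and $u$ gives $\E_t\{v-\frac23w\}\ge z$, which is the first inequality. Next let $F=u/(v+\varepsilon)$. Bounding $1/((v(x)+\varepsilon)(v(y)+\varepsilon))$ by the mean of the two squares and using the symmetry of $g$, we get
\[
\kappa\cro F^2\le\cro{F\cdot(g*F)}\le\cro{uv/(v+\varepsilon)^2}\le\cro F .
\]
Letting $\varepsilon\downarrow0$ proves the second inequality. The third follows from $(v-z)^2/v=v-2z+z^2/v$.

Finally, Taylor's formula gives $f(v)=f(z)+e^{-z}(v-z)-T$, where
\[
0\le T=(v-z)^2\int_0^1(1-s)e^{-(1-s)z}e^{-sv}\,ds\le\min\Big(1,\frac1{ez}\Big)\frac{(v-z)^2}{v}.
\]
So $q-f(z)=e^{-z}D-\E_t\{T\}$ is the difference of two numbers in $[0,\min(1,1/(ez))D]$.
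\end{proof}

\begin{prop}\label{prop:drift}
Define $r_t$ by
\begin{equation}\label{eq:drift}
-z_t'/z_t=1+z_t(1+q_t)+r_t .
\end{equation}
Then $r_t\ge D_t/3\ge0$.
\end{prop}

With $r=0$ and $q=f(z)$, Eq.~\eqref{eq:drift} is the differential equation of the configuration model.

\begin{proof}
Write $g_{xy}=g(x-y)$, $u_x=u(x)$, and so on. A failed attempt at $x$ lowers $u_{y'}$ by $u_{y'}g_{xy'}$. A handshake from $x$ to $y$ lowers it by $u_{y'}\big(g_{xy'}+(1-g_{xy'})g_{yy'}\big)$. Lemma~\ref{lem:cox} therefore gives $-m'=m+\cro{uv}+R$, where
\[
R=\frac1{|\Lambda|}\E\iiint u_xh(v_x)g_{xy}u_y\,(1-g_{xy'})g_{yy'}u_{y'}\,dx\,dy\,dy' .
\]

\emph{Common neighbors.} Since $g_{xy}g_{xy'}\le(g_{xy}^2+g_{xy'}^2)/2$, for every $x$ we have
\[
\iint g_{xy}g_{xy'}\,g_{yy'}u_yu_{y'}\,dy\,dy'\le\int g_{xy}^2u_yv_y\,dy .
\]
Hence
\[
R\ge\frac1{|\Lambda|}\E\iint u_xu_y\,g_{xy}(1-g_{xy})\,h(v_x)v_y\,dx\,dy .
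\]

\emph{The degree of the receiver.} We now symmetrize, as in the friendship paradox \cite{feld}. The weight $u_xu_yg_{xy}(1-g_{xy})$ is symmetric and nonnegative. Since $h$ decreases,
\[
h(v_x)v_y+h(v_y)v_x\ge h(v_x)v_x+h(v_y)v_y=f(v_x)+f(v_y).
\]
It follows that $R\ge m\,\E_t\{f(v)(v-w)\}$.

\emph{Linearization.} For all real numbers $0\le w\le v$ and $z>0$,
\begin{equation}\label{eq:pointwise}
f(v)(v-w-z)\ge f(z)(v-z)-\big(2f(z)-f(z)^2\big)w .
\end{equation}
Both sides are affine in $w$, so it is enough to check the endpoints. For $w=0$ the inequality holds because $f$ increases. For $w=v$ it reads $z(f(v)-f(z))\le vf(z)(1-f(z))$, which is clear if $v\le z$. If $v>z$, then $z/v\le f(z)/f(v)$, so
\[
\frac zv\big(f(v)-f(z)\big)\le f(z)\Big(1-\frac{f(z)}{f(v)}\Big)\le f(z)(1-f(z)).
\]

Average \eqref{eq:pointwise} under $\E_t$, and use $\E_t\{w\}\le\frac32D$ and $\cro{uv}=m(z+D)$. This gives
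\[
-m'/m\ge1+z+zq+\Big(1-2f(z)+\tfrac32f(z)^2\Big)D .
\]
The coefficient of $D$ equals $\frac13+\frac32(f(z)-\frac23)^2$, and $D\ge0$ by Lemma~\ref{lem:moments}.
\end{proof}

\subsection{Bounding the spatial reuse}

\begin{theorem}\label{thm:bound}
Assume $b<\infty$ and let $0<\kappa\le\kappa_k(\Lambda)$. For every $\lambda>0$,
\begin{equation}\label{eq:absolute}
\big|\theta_\Lambda(\lambda)-\theta_{\CM}(\kappa\lambda)\big|\le\Big(\frac b\kappa-1\Big)\min\Big(4\kappa\lambda,\frac3e\Big)\frac{\log(1+2\kappa\lambda)}{\kappa\lambda}.
\end{equation}
Moreover, there is an absolute constant $C$ such that
\begin{equation}\label{eq:relative}
\sup_{\lambda>0}\left|\frac{\theta_\Lambda(\lambda)}{\theta_{\CM}(\nu)}-1\right|\le C\min\Big(\frac b\kappa-1,\ \frac a\kappa\Big).
\end{equation}
The same bounds hold for $\theta(\lambda)$ with $\kappa=\kappa_k$.
\end{theorem}

\begin{proof}
Let $\eta=b/\kappa-1$. Integrate \eqref{eq:drift} and compare with \eqref{eq:jensen}, using \eqref{eq:counts}. This gives $\int_0^tr\le\eta\int_0^tz(1+q)$. As $r\ge0$ and $q\le1$, Eq.~\eqref{eq:drift} also gives
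\[
z(1+q)\le\frac{-z'(1+q)}{1+z(1+q)}\le\frac{-2z'}{1+2z}.
\]
Since $z$ decreases from $\kappa\lambda$ to $0$, we conclude that
\begin{equation}\label{eq:budget}
\int_0^\infty r_t\,dt\le\eta\log(1+2\kappa\lambda).
\end{equation}

Consider $G_t=\kappa\,\E M_t/|\Lambda|+\Psi(z_t)$. It adds the handshakes already completed to those that the configuration model predicts for the rest of the slot. We have $G_0=\Psi(\kappa\lambda)$ and $G_\infty=\kappa\lambda\theta_\Lambda(\lambda)$. Put $\omega=z\Psi'(z)$, which lies in $[0,\min(z,1)]$. By \eqref{eq:counts} and \eqref{eq:drift},
\[
G'=zq-\omega\,(1+z+zq+r)=(1-\omega)\,z\,(q-f(z))-\omega r .
\]
By \eqref{eq:q} and $D\le3r$,
\[
|G'|\le\big((1-\omega)\min(3z,3/e)+\omega\big)r\le\min(4\kappa\lambda,3/e)\,r .
\]
Together with \eqref{eq:budget}, this proves \eqref{eq:absolute}.

We turn to \eqref{eq:relative}. The ratio of $\Psi(x)$ to $\min(x,1)\log(1+x)$ is bounded above and below by positive constants. So \eqref{eq:absolute} gives $|\theta_\Lambda/\theta_{\CM}(\kappa\lambda)-1|\le C_0\eta$ with $C_0$ absolute. As $\Psi$ increases and $\Psi(x)/x^2$ decreases,
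\[
\frac\kappa a\le\frac{\theta_{\CM}(\kappa\lambda)}{\theta_{\CM}(\nu)}\le\frac a\kappa\le1+\eta .
\]
Hence the relative error is at most $(2C_0+1)\eta$ when $\eta\le1$.

For any $\eta$, the number of handshakes is at most the number of edges, so $\theta_\Lambda\le\nu/2$. Also $-z'\ge z(1+z)$, so
\[
\theta_\Lambda\le\frac1\lambda\int_0^\infty m_t\,dt\le\frac{\log(1+\kappa\lambda)}{\kappa\lambda}\le\frac a\kappa\,\frac{\log(1+\nu)}\nu .
\]
These two bounds show that the relative error is at most $C_1a/\kappa$ with $C_1$ absolute. This is at most $2C_1\eta$ when $\eta>1$, which completes \eqref{eq:relative}. For the last statement, take $\kappa<\kappa_k$, let $L\to\infty$, and then let $\kappa\uparrow\kappa_k$.
\end{proof}

\section{Dense network limit}\label{sec:dense}

The bounds above involve two constants $\kappa\le a<b$, while the configuration model uses $a$. We now show that at high density the correct constant is $b$, under the following hypothesis.

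\begin{assumption}\label{ass}
We have $b<\infty$, and the function $s\mapsto\varphi(e^s)$ is convex on $\R$.
\end{assumption}

In the model \eqref{eq:fading}, convexity means that the distribution function of $\log X$ is log-concave. This holds whenever $\log X$ has a log-concave density, in particular for log-normal, Rayleigh and Nakagami fading. In these three cases $\varphi(r)=O(\log^2r)$ near zero and $a=\pi\E X^{2/\alpha}<\infty$, so $b<\infty$.

\subsection{Capacity and equilibrium measure}

The kernels of Assumption~\ref{ass} form a classical family in potential theory \cite{carleson}. The two lemmas of this subsection belong to that theory, and we prove them in the form we need.

Let $H_R(x)=\log_+(R/|x|)$. A convex function that decreases to zero is a mixture of the functions $(s_0-s)_+$. Hence $\varphi=\int H_R\,\tau(dR)$ for a measure $\tau$ on $(0,\infty)$. The kernel $\varphi$ is continuous and subharmonic off the origin, and tends to $\varphi(0)=\infty$ at the origin. The Laplacian of $H_R$ is $2\pi(\sigma_R-\delta_0)$, where $\sigma_R$ is the uniform law on the circle of radius $R$. So $|\xi|^2\widehat H_R(\xi)=2\pi(1-\widehat\sigma_R(\xi))>0$ for $\xi\ne0$, and $\widehat\varphi>0$.

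\begin{lemma}\label{lem:approx}
Under Assumption~\ref{ass} there are bounded, continuous, radial, positive definite kernels $0\le\varphi_\delta\le\varphi$ such that $\int\varphi_\delta\to b$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $\chi_\delta$ be the density of the difference of two independent uniform points in a disc of radius $\delta/2$. Set $\varphi_\delta=\chi_\delta*\int_{R>2\delta}H_{R-2\delta}\,\tau(dR)$. This kernel is bounded and continuous, with a nonnegative and integrable Fourier transform. Its integral tends to $b$, because $\int H_R=\pi R^2/2$.

It remains to check that $\chi_\delta*H_{R-2\delta}(x)\le H_R(x)$. The left side vanishes if $|x|\ge R-\delta$. Otherwise the disc $B(x,\delta)$ lies in $B(0,R)$. There $H_R$ is superharmonic and dominates $H_{R-2\delta}$, so the mean value inequality applies.
\end{proof}

\begin{lemma}\label{lem:equilibrium}
Under Assumption~\ref{ass}, write $\En=\En_\varphi(\Lambda)$. Then $0<\En<\infty$, and:

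(i) $\En_{\varphi\wedge n}(\Lambda)\uparrow\En$, and $I_\varphi$ has a unique minimizer $\mu_\Lambda$ among probability measures on $\Lambda$;

(ii) there are bounded probability densities $p_\varepsilon$ on $\Lambda$ with $\sup_{\R^2}\varphi*p_\varepsilon\to\En$ as $\varepsilon\to0$.
\end{lemma}

We call $\capa(\Lambda)=1/\En_\varphi(\Lambda)$ the \emph{capacity} of $\Lambda$, and $\mu_\Lambda$ its \emph{equilibrium measure}.

\begin{proof}
We have $0<\kappa_g(\Lambda)\le|\Lambda|\En\le b$. The kernels $\varphi\wedge n$ are continuous, so each has a minimizer. A weak limit point $\mu$ of these minimizers satisfies $I_{\varphi\wedge j}(\mu)\le\lim_n\En_{\varphi\wedge n}(\Lambda)\le\En$ for every $j$. This gives the convergence in (i) and the existence of a minimizer.

Let $\widehat I(\mu)=(2\pi)^{-2}\int\widehat\varphi\,|\widehat\mu|^2$. For bounded densities on $\Lambda$, Plancherel's theorem gives $\widehat I=I_\varphi$. For a finite positive measure, Fatou's lemma and $\widehat\varphi_\delta\to\widehat\varphi$ give $\widehat I(\mu)\le\liminf I_{\varphi_\delta}(\mu)\le I_\varphi(\mu)$.

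We next smooth measures without leaving $\Lambda$. Choose a disc $B(o,2\rho)\subset\Lambda$, a finite Borel partition $(A_j)$ of $\Lambda$ into sets of diameter at most $\rho$, and points $y_j\in A_j$. Let $\mu$ be the midpoint of two minimizers $\mu_1,\mu_2$, possibly equal. Draw $x$ from $\mu$ and an independent uniform point $y$ of $B(0,\rho)$. If $x\in A_j$, move it to
\[
x+\varepsilon(o-y_j+y)=(1-\varepsilon)x+\varepsilon(o+x-y_j+y)\in\Lambda .
\]
The law $\mu^\varepsilon$ of the new point has a bounded density. Its Fourier transform tends pointwise to $\widehat\mu$. It is dominated by $\sum_{i,j}|\widehat{\mathbf 1_{A_j}\mu_i}|$, which belongs to $L^2(\widehat\varphi\,d\xi)$. Therefore
\[
\En\le\lim_{\varepsilon\to0}I_\varphi(\mu^\varepsilon)=\widehat I(\mu)\le\En-\tfrac14\widehat I(\mu_1-\mu_2).
\]
Since $\widehat\varphi>0$, we get $\mu_1=\mu_2$. We also see that $\En$ is the infimum of $I_\varphi$ over bounded densities.

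For (ii), let $p_\varepsilon$ minimize $I_\varphi(p)+\varepsilon\int p^2$ over probability densities in $L^2(\Lambda)$. A minimizer exists because the functional is continuous, convex and coercive. The minimum $c_\varepsilon$ tends to $\En$, by the previous paragraph. The first-order condition says that $\varphi*p_\varepsilon+\varepsilon p_\varepsilon\ge c_\varepsilon$ almost everywhere on $\Lambda$, with equality almost everywhere on $\{p_\varepsilon>0\}$. Thus $p_\varepsilon$ is bounded, and $\varphi*p_\varepsilon$ is continuous and at most $c_\varepsilon$ on the support of $p_\varepsilon$. Off that support it is subharmonic, and it vanishes at infinity. By the maximum principle, $\En\le I_\varphi(p_\varepsilon)\le\sup\varphi*p_\varepsilon\le c_\varepsilon$.
\end{proof}

\subsection{Number and location of the active nodes}

By Lemma~\ref{lem:cox}, a new sender has density proportional to $e^{-U_t}$, so it tends to appear where the potential of the earlier nodes is low. Leja's greedy energy points \cite{leja,ls} are placed at exact minima of the potential, and a random version for the logarithmic kernel is studied in \cite{pouchol}. We borrow from that theory the idea of summing the energy increments. Here we must also control the receivers, which have a different law, and find the number of points at which the process stops.

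\begin{theorem}\label{thm:dense}
Under Assumption~\ref{ass}, the sender-receiver algorithm satisfies the following as $\lambda\to\infty$.

(a) For fixed $\Lambda$,
\[
\frac M{\log\lambda}\to\frac12\capa(\Lambda)\ \text{ in }L^1,\qquad \frac1N\sum_{x\in\A_\infty}\delta_x\to\mu_\Lambda\ \text{ weakly, in probability.}
\]

(b) For large networks,
\[
\theta(\lambda)\sim\frac{\log\lambda}{2b\lambda},\qquad\text{that is,}\qquad\frac{\theta(\lambda)}{\theta_{\CM}(\nu)}\to\frac ab .
\]

For the parking process, $N/\log\lambda\to\capa(\Lambda)$ in $L^1$, the empirical measure of the active nodes has the same limit, and $J(\lambda)/J_{\CM}(\nu)\to a/b$.
\end{theorem}

\begin{proof}
Put $\ell=\log\lambda>0$, and take $\kappa=\kappa_k(\Lambda)$ and $z_t=\kappa m_t$. Let $p,P,S$ be as in Lemma~\ref{lem:jensen}, and let $\psi$ be a bounded continuous radial kernel with $0\le\psi\le\varphi$.

\emph{Step 1: few attempts fail.} Lemma~\ref{lem:moments} and $e^{-v}\le1/v$ give $z(1-q)\le\min(z,1)$. Proposition~\ref{prop:drift} gives $-z'\ge z(1+z)$. The number of failed attempts is $N-2M\ge0$, and
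\begin{equation}\label{eq:fail}
\E(N-2M)\le\frac{|\Lambda|}\kappa\int_0^\infty\frac{\min(z,1)}{z(1+z)}\,dz\le\frac{2|\Lambda|}\kappa .
\end{equation}
So it is enough to study $Z=PN/\ell$.

\emph{Step 2: lower bound.} As $(1/z)'\ge1$, we have $m_1\le1/\kappa$. Taking expectations in \eqref{eq:gibbs} at $t=1$, we obtain
\begin{equation}\label{eq:lower}
\E Z\ge1-\frac{1+S-\log\kappa}\ell .
\end{equation}

\emph{Step 3: where receivers appear.} Choose $r_0>0$ with $g(r_0)>0$, and tile the plane by squares $Q$ of diameter $r_0$. On such a square $v\ge g(r_0)\int_Qu$. Since $h(v)\le1/v$, we get $\int_Qu\,h(v)\le1/g(r_0)$. The rate at which receivers appear at $y$ is therefore
\[
u(y)\int g(x-y)u(x)h(v(x))\,dx\le Wu(y),\qquad W=\frac1{g(r_0)}\sup_y\sum_Q\sup_{x\in Q}g(x-y).
\]
The constant $W$ depends only on $g$. It is finite because $g$ is radially nonincreasing and integrable.

\emph{Step 4: the energy of the active nodes.} List the active nodes $x_1,\dots,x_N$ in order of their activation times $t_i$, each sender before its receiver. Let $s_t=\max(\bar u_t,e^{-t})$ and $\xi_i=\log_+\big(s_{t_i-}/u_{t_i-}(x_i)\big)$. Using \eqref{eq:gibbs} and $s_t\ge e^{-t}$,
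\begin{equation}\label{eq:increment}
U_{t_i-}(x_i)\le\ell-t_i-\log s_{t_i-}+\xi_i\le\min\big(P(i-1),\ell\big)+S+\xi_i .
\end{equation}
By Step 3, nodes are activated at $x$ at rate at most $(1+W)u_t(x)$. Since $u\log_+(s/u)\le s$, the compensation formula gives
\[
\E\sum_i\xi_i\le(1+W)|\Lambda|\int_0^\infty(m_t+e^{-t})\,dt\le(1+W)\big(\E N+|\Lambda|\big).
\]
In the sum $\sum_{i,j}\psi(x_i-x_j)$, the diagonal and the sender-receiver pairs contribute at most $2N\|\psi\|_\infty$. The other pairs contribute at most $2\sum_iU_{t_i-}(x_i)$. Moreover,
\[
2\sum_{i=1}^N\min\big(P(i-1),\ell\big)\le2\int_0^N\min(Ps,\ell)\,ds=PN^2-P(N-\ell/P)_+^2 .
\]
With \eqref{eq:increment}, this yields
\begin{equation}\label{eq:energy}
\En_\psi(\Lambda)N^2\le\sum_{i,j}\psi(x_i-x_j)\le PN^2-P(N-\ell/P)_+^2+\Xi ,
\end{equation}
where $\Xi=2N(S+\|\psi\|_\infty)+2\sum_i\xi_i$. We have $\E\,\Xi\le K(\E N+|\Lambda|)$ with $K=2(S+\|\psi\|_\infty+1+W)$.

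\emph{Step 5: upper bound.} Note that $\En_\psi(\Lambda)\le I_\varphi(p)\le P$, and let $\gamma=(1-\En_\psi(\Lambda)/P)^{1/2}$. By \eqref{eq:energy}, $(Z-1)_+^2\le\gamma^2Z^2+P\,\Xi/\ell^2$. The norm $\|Z\|_2$ is finite, since $N$ is at most the total number of nodes. Hence
\[
(1-\gamma)\|Z\|_2\le1+\Big(\frac{K\|Z\|_2}\ell+\frac{KP|\Lambda|}{\ell^2}\Big)^{1/2}.
\]
If $\gamma<1$, it follows that
\begin{equation}\label{eq:upper}
\|Z\|_2\le\frac1{1-\gamma}+o(1)\qquad(\lambda\to\infty),
\end{equation}
uniformly as long as $K$, $P|\Lambda|$ and $1/(1-\gamma)$ stay bounded.

\emph{Step 6: proof of (a).} By Lemma~\ref{lem:equilibrium}, we can choose $p$ and $\psi=\varphi\wedge n$, independently of $\lambda$, so that $P$ is arbitrarily close to $\En=\En_\varphi(\Lambda)$ and $\gamma$ is arbitrarily small. Then \eqref{eq:lower} and \eqref{eq:upper} give $\liminf\E\{\En N/\ell\}\ge1$ and $\limsup\|\En N/\ell\|_2\le1$. So $N/\ell\to\capa(\Lambda)$ in $L^2$, and \eqref{eq:fail} gives the limit of $M/\ell$.

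Let $\mu^\lambda$ be the empirical measure of the active nodes. Since $\E\,\Xi=O(\ell)$, we have $\Xi/N^2\to0$ in probability. Taking $P<\En+1/n$ in \eqref{eq:energy}, we see that for every $n$ the inequality $I_{\varphi\wedge n}(\mu^\lambda)\le\En+1/n$ holds with probability tending to one. The sets $\{\mu:I_{\varphi\wedge n}(\mu)\le\En+1/n\}$ are weakly compact and decrease to $\{\mu_\Lambda\}$. So every neighborhood of $\mu_\Lambda$ contains one of them, and $\mu^\lambda\to\mu_\Lambda$ in probability.

\emph{Step 7: proof of (b).} On $\Lambda_L$, take $p$ uniform, $P=b/L^2$, $S=0$ and $\psi=\varphi_\delta$. Then $K$ and $P|\Lambda_L|$ do not depend on $L$. By Lemma~\ref{lem:kappa}, $\kappa$ stays bounded away from zero as $L\to\infty$, and $\limsup_L\gamma^2\le1-\int\varphi_\delta/b$. In \eqref{eq:fail}, \eqref{eq:lower} and \eqref{eq:upper}, let $L\to\infty$, then $\lambda\to\infty$, then $\delta\to0$. We obtain $2b\lambda\theta(\lambda)/\ell\to1$.

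For the parking process, the inequality $-z'\ge z(1+z)$ was obtained in the proof of Proposition~\ref{prop:parking}. Steps 1 and 3 are not needed, and the other steps apply to $N$ with $W=0$.
\end{proof}

\section{Spatial reuse under different fading laws}\label{sec:examples}

\subsection{Log-normal fading}

We now return to the model simulated in \cite[Sec.~5.4]{bjlm}.

\begin{theorem}\label{thm:lognormal}
Let $g$ be given by \eqref{eq:fading}, with $\log X$ centered Gaussian of variance $\sigma^2$. There is an absolute constant $C$ such that, for all $\sigma>0$ and $\alpha>0$,
\[
\frac13\erfc\Big(\frac\sigma\alpha\Big)\le\sup_{\lambda>0}\left|\frac{\theta(\lambda)}{\theta_{\CM}(\nu)}-1\right|\le C\erfc\Big(\frac\sigma\alpha\Big).
\]
\end{theorem}

\begin{proof}
Put $s=\sigma/\alpha$ and $\varepsilon=\erfc(s)$, so that $\varepsilon\sim e^{-s^2}/(s\sqrt\pi)$ as $s\to\infty$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Then $g(r)=\bar\Phi(s^{-1}\log r)$. With independent standard normal variables $Y,Y'$,
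\[
\int_0^\infty g(r)\,dr=\E e^{sY}=e^{s^2/2},\qquad a=\pi\E e^{2sY}=\pi e^{2s^2},
\]
\[
\int_{\R^2}g^2=\pi\E e^{2s\min(Y,Y')}=2a\,P(Y+2s<Y')=a\varepsilon .
\]

\emph{Lower bound.} As $\varphi\ge g+g^2/2$, we have $b\ge a(1+\varepsilon/2)$. By Theorem~\ref{thm:dense}(b), the relative error tends at high density to $1-a/b\ge\varepsilon/(2+\varepsilon)\ge\varepsilon/3$.

\emph{An upper bound on $b$.} For $r\ge1$ we have $g\le1/2$, hence $\varphi\le g+g^2$. For $r<1$, the value $\varphi(r)$ decreases with $s$. So for $s\ge1$ the integral of $\varphi$ over the unit disc is bounded by an absolute constant, and
\begin{equation}\label{eq:b}
b/a\le1+\varepsilon+O(e^{-2s^2}).
\end{equation}

\emph{A lower bound on $\kappa_k$.} Let $r_0=e^{2s}$ and $\psi_0(r)=k(r+r_0)$. The function $y-\frac23y^2$ increases to $\frac13$ on $[0,\frac12]$, and is at least $\frac13$ on $[\frac12,1]$. Since $g(r+r_0)\le\min(g(r),\frac12)$, it follows that $0\le\psi_0\le k$.

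We use Askey's criterion \cite{askey,gneiting}: if $\psi_0$ is continuous on $[0,\infty)$, tends to zero at infinity, and $-\psi_0'$ is convex on $(0,\infty)$, then $\psi_0(|x|)$ is positive definite on $\R^2$. Here
\[
-k'(r)=\frac{B(s^{-1}\log r)}{sr},\qquad B=\phi\,\big(1-\tfrac43\bar\Phi\big),
\]
\[
B''(y)=\phi(y)\Big[(y^2-1)\big(1-\tfrac43\bar\Phi(y)\big)-4y\phi(y)\Big].
\]
For $y\ge2$ the first term in the bracket exceeds $2$, while $4y\phi(y)<1/2$. So on $[2,\infty)$ the function $B$ is positive and convex. It tends to zero, so it is also decreasing. As the logarithm is concave, $B(s^{-1}\log r)$ is convex and decreasing for $r\ge r_0$. Its product with the positive, convex, decreasing function $1/(sr)$ is convex. Thus $\psi_0$ is positive definite, and Lemma~\ref{lem:kappa}(ii) gives
\begin{equation}\label{eq:kappa}
\kappa_k\ge2\pi\int_{r_0}^\infty k(r)(r-r_0)\,dr\ge\int_{\R^2}k-2\pi r_0\int_0^\infty g(r)\,dr=a\Big(1-\tfrac23\varepsilon-2e^{2s-3s^2/2}\Big).
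\end{equation}

\emph{Conclusion.} By \eqref{eq:b} and \eqref{eq:kappa}, there is an absolute constant $s_0$ such that $b/\kappa_k-1\le2\varepsilon$ for $s\ge s_0$. For $s\le s_0$, Lemma~\ref{lem:kappa}(i) with $r=1$ gives $a/\kappa_k\le12\pi e^{2s_0^2}$, while $\varepsilon\ge\erfc(s_0)$. In both cases the upper bound follows from \eqref{eq:relative}.
\end{proof}

The simulations of \cite{bjlm} show close agreement for $\sigma=1$ and $\alpha=2$ at a small mean degree. For these parameters $\varepsilon/(2+\varepsilon)>0.19$. So at high enough density the true reuse falls at least $19\%$ below the estimate.

\subsection{Rayleigh fading}

When $X$ is exponential, $g(r)=e^{-r^\alpha}$. By scaling, $\int g^j=j^{-2/\alpha}a$. Hence $b=\sum_j\int g^j/j=\zeta(1+2/\alpha)\,a$, and Theorem~\ref{thm:dense} gives
\[
\lim_{\lambda\to\infty}\frac{\theta_{\CM}(\nu)}{\theta(\lambda)}=\zeta\Big(1+\frac2\alpha\Big).
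\]
For $\alpha=4$ this factor is about $2.61$.

In a bounded region, the equilibrium measure reveals a strong border effect. Border effects have been studied for lattice models of CSMA in \cite{ddt}.

\begin{prop}
Let $g(r)=e^{-r^\alpha}$ with $\alpha\ge2$. Then $\mu_\Lambda(\partial\Lambda)>0$. Consequently there is $c>0$ such that, for every $\delta>0$, with probability tending to one as $\lambda\to\infty$, at least a fraction $c$ of the active nodes lies within distance $\delta$ of $\partial\Lambda$.
\end{prop}

\begin{proof}
Let $V=\varphi*\mu_\Lambda$ and $\En=\En_\varphi(\Lambda)$. The densities $p_\varepsilon$ of Lemma~\ref{lem:equilibrium} have energies tending to $\En$. By lower semicontinuity and uniqueness, they converge weakly to $\mu_\Lambda$. Lower semicontinuity of $\varphi$ then gives $V\le\En$ everywhere. Perturbing $\mu_\Lambda$ towards bounded densities shows that $V\ge\En$ almost everywhere on $\Lambda$. So $\Delta V=0$, as a distribution, in the interior of $\Lambda$.

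We can write $\varphi(x)=-\alpha\log|x|+\beta(|x|^\alpha)$ with $\beta$ smooth on $[0,\infty)$. As $\alpha\ge2$ and the derivatives of $\varphi$ decay at infinity, $\Delta\varphi=-2\pi\alpha\delta_0+n$ for a bounded function $n$. Hence $2\pi\alpha\mu_\Lambda=n*\mu_\Lambda$ in the interior of $\Lambda$, and $\mu_\Lambda$ has a bounded density there.

Suppose that $\mu_\Lambda(\partial\Lambda)=0$. Since $\nabla\varphi$ is integrable, $V$ is then $C^1$ on $\R^2$. So $V=\En$ and $\nabla V=0$ on $\partial\Lambda$. On the connected set $\R^2\setminus\Lambda$ the function $V$ is smooth and subharmonic, and it tends to zero at infinity. By the strong maximum principle, $V<\En$ there. Convexity provides an exterior disc at each boundary point, and Hopf's lemma gives $\nabla V\ne0$ at that point. This is a contradiction. The last assertion follows from Theorem~\ref{thm:dense}(a), with $c=\mu_\Lambda(\partial\Lambda)/2$.
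\end{proof}

\subsection{Comparison with the configuration model}

For the parking process, a comparison holds at all densities when $g$ is positive definite. With receivers, no such comparison is possible under Assumption~\ref{ass}, even for the means.

\begin{theorem}\label{thm:comparison}
(i) If $b<\infty$ and $g$ is continuous and positive definite, then for all $\lambda>0$,
\[
\frac ab\,J_{\CM}(\nu)\le J(\lambda)\le J_{\CM}(\nu).
\]

(ii) Under Assumption~\ref{ass}, $\theta(\lambda)>\theta_{\CM}(\nu)$ for all small enough $\lambda$, and $\theta(\lambda)<\theta_{\CM}(\nu)$ for all large enough $\lambda$.
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:kappa} gives $\kappa_g=a$. Apply Proposition~\ref{prop:parking}, and note that $J_{\CM}(b\lambda)\ge(a/b)J_{\CM}(\nu)$.

(ii) For large $\lambda$ this is Theorem~\ref{thm:dense}(b). For small $\lambda$, let $n_1$, $n_2$ and $n_3$ count the edges, the paths with two edges and the triangles, as subgraphs of the interference graph. An isolated node completes no handshake, and a component with two or three nodes completes exactly one. So components with at most three nodes do not contribute to $M-n_1+n_2-n_3$.

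In a larger component, the nodes of each edge, two-edge path or triangle belong to a subtree with four nodes. Hence $|M-n_1+n_2-n_3|$ is at most an absolute constant times the number of such subtrees. That number has mean at most $\lambda|\Lambda|\nu^3$. By the Mecke formula, letting $L\to\infty$,
\[
\theta(\lambda)=\frac\nu2-\frac{\nu^2}2+\frac{\lambda^2}6\iint g(x)g(y)g(x-y)\,dx\,dy+O(\nu^3).
\]
On the other hand, $\Psi'(z)=z-\frac32z^2+O(z^3)$ gives $\theta_{\CM}(\nu)=\nu/2-\nu^2/2+O(\nu^3)$. The double integral is positive, which proves the claim.
\end{proof}

Part (i) covers Rayleigh fading with $\alpha=2$, where $a/b=6/\pi^2$ is the best possible constant by Theorem~\ref{thm:dense}. The sign found at low density in part (ii) agrees with the underestimation reported in \cite{bjlm}.

\section{Conclusions and future works}

For Poisson networks with power-law path loss and the ideal handshake, strong log-normal fading makes the configuration model accurate at all densities at once, and the worst-case relative error has order $\erfc(\sigma/\alpha)$. The error that remains in the dense limit is explicit under Assumption~\ref{ass}. It vanishes in that limit if the mean degree $\lambda\int g$ in \eqref{eq:cm} is replaced by $-\lambda\int\log(1-g)$.

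We have not optimized the constant in Theorem~\ref{thm:lognormal}. Our results do not cover the two variants of \cite[Sec.~6]{bjlm} in which a sender may address a blocked node, where the blocked nodes would also have to be tracked. Spatially correlated shadowing, for which Lemma~\ref{lem:cox} does not apply, and the dense limit without the convexity assumption are also left open.

\end{document}
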